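\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb}

\newcommand{\sA}{{\sigma_{\min}(A)}}
\newcommand{\sB}{{\sigma_{\max}(B)}}
\newcommand{\sG}{{\sigma_{\max}(G)}}
\newcommand{\smH}{{\sigma_{\min}(H)}}
\newcommand{\sMH}{{\sigma_{\max}(H)}}
\newcommand{\tH}{{\tilde{H}}}
\newcommand{\Real}{{\mathbb R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{A Short Proof of the Duality Gap Convergence of ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang and Zhang proved primal and dual gap inequalities for preconditioned ADMM that give an accelerated linear rate when one term of the objective is smooth and the other is strongly convex. We give a short proof of their theorem with the same constants. A point reflection turns the two inequalities into one computation, a single gradient step handles the smooth block, and squaring the multiplier update joins the blocks. The argument also covers linearized ADMM, where it removes one hypothesis and avoids an invalid step in the original proof.
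\end{abstract}

\section{Introduction}

We study the linearly constrained problem
\begin{equation}
\min_{w\in\Real^n,\,v\in\Real^m}\ [\phi(w)+g(v)] \qquad \text{subject to}\quad Aw-Bv=c ,
\label{eq:problem}
\end{equation}
with data $A\in\Real^{p\times n}$, $B\in\Real^{p\times m}$ and $c\in\Real^p$. The function $\phi$ is convex and smooth. The function $g$ is closed, proper and strongly convex, and it may take the value $+\infty$.

Fix a penalty $\rho>0$ and symmetric matrices $G,H\succeq0$. Starting from any $(w^0,v^0,\alpha^0)$, the preconditioned Alternating Direction Method of Multipliers (ADMM) computes, for $t=1,2,\ldots$,
\begin{align}
v^t&\in\arg\min_u\Big[g(u)-(\alpha^{t-1})^\top Bu+\frac\rho2\|Aw^{t-1}-Bu-c\|^2+\frac\rho2\|u-v^{t-1}\|_G^2\Big], \label{eq:v}\\
w^t&\in\arg\min_u\Big[\phi(u)+(\alpha^{t-1})^\top Au+\frac\rho2\|Au-Bv^t-c\|^2+\frac12\|u-w^{t-1}\|_H^2\Big], \label{eq:w}\\
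\alpha^t&=\alpha^{t-1}+\rho(Aw^t-Bv^t-c). \label{eq:alpha}
\end{align}
Here $\|\cdot\|$ is the Euclidean norm and $\|u\|_M^2=u^\top Mu$. We call this the \emph{standard} method. The \emph{linearized} method replaces $\phi(u)$ in \eqref{eq:w} by the tangent $\phi(w^{t-1})+\nabla\phi(w^{t-1})^\top(u-w^{t-1})$.

The main theorem of Tang and Zhang \cite[Theorem 3.1]{TZ} bounds geometrically weighted sums of a primal gap and of a dual gap for the standard method, at an arbitrary comparison point. If $\phi$ is $1/\gamma$ smooth and $g$ is $\lambda$ strongly convex, it yields the rate $1/(1+\Theta(\sqrt{\lambda\gamma}))$. This paper proves that theorem in full from three observations.
\begin{enumerate}
\item The two gaps are given by one formula involving a nonnegative smooth function $F$. Up to an affine term, $F$ is $\phi$ for the dual gap and a point reflection of $\phi$ for the primal gap.
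\item The function $F$ stays nonnegative when the proximal term is added to it, and its gradient at $w^t$ then becomes $-A^\top$ times the multiplier error. A gradient step cannot take this function below zero. No other consequence of smoothness is needed.
\item The multiplier update can be written with one block on each side. Its square contains exactly the two cross terms left over from the blocks.
\end{enumerate}

Section~\ref{sec:related} compares this argument with earlier ones. Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusion} concludes. The whole proof of the main theorem is in Appendix~\ref{app:admm}, and it relies only on the one-line inequality \eqref{eq:descent}.

\section{Related Work on ADMM and Linearized ADMM}
\label{sec:related}

We concentrate on how the closest results are proved, and on the origin of the tools used here.

\subsection{Results for ADMM}

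The potential function and the one-step inequality that we prove are due to Tang and Zhang \cite{TZ}, who built on \cite{OHTG} and \cite{CP11}. The one-step inequality is the case $T=1$ of their theorem, so every proof has to establish it. Their proof expands four inner products into thirteen squared norms. It then adds and subtracts multiples of the terms of the potential, collects three remainders $X_t$, $Y_t$, $Z_t$, and bounds these with two auxiliary quadratic maximizations. The smooth block is treated twice: by co-coercivity of $\nabla\phi$ for the primal gap, and by strong convexity of $\phi^*$ for the dual gap.

Our proof treats the smooth block once and invokes neither of those two properties. It also has no regrouping stage, because each estimate directly produces terms of the potential. The gradient step does the work of both co-coercivity and the bound on $X_t$. The treatment of $g$ starts from the same subgradient inequality as in \cite{TZ}, but one use of Young's inequality replaces the four-point identity and the bound on $Z_t$.

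The shortest gap analysis of ADMM that we know is by Lu and Yang \cite{LY}. They regard ADMM as a proximal point method in a seminorm and recover the ergodic $O(1/T)$ rate of \cite{HY} in a few lines. Their theorem uses a different potential and gives no linear rate. Tan \cite{Tan} obtains linear gap bounds for $A=I$ and $c=0$ by passing to the primal-dual method of \cite{CP11,CP16}. That analysis carries extra difference and cross terms from one iteration to the next, and it does not cover general $G$ and $H$. Other linear convergence results for ADMM and Douglas--Rachford splitting, such as \cite{DengYin,DavisYin,Giselsson}, rest on contraction towards a solution or a fixed point, whereas the inequalities below hold at arbitrary comparison points.

Our tools are elementary. The gradient step argument is the one used in the textbook proof of co-coercivity \cite[Theorem 2.1.5]{Nesterov}; we apply it after adding the proximal term. Liu and Hu \cite{LH} also use that argument, in coordinates centered at a comparison point, to study Douglas--Rachford splitting. When $G=H=0$, the vector that we square is the centered Douglas--Rachford variable associated with ADMM \cite{EB}. We have not seen the reflection used to identify the primal and dual estimates.

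\subsection{Results for Linearized ADMM}

Viewing both proximal and linearized updates as the minimization of a majorant is a known idea; see Li, Sun and Toh \cite{LST} and Lu, Feng, Yan and Lin \cite{LFYL}. We use this view to carry the gradient step over to the linearized method.

In \cite{TZ}, the linearized method requires two further derivations for the smooth block. Their Appendix C also uses the estimate
\[
d^\top q-\frac\gamma2\|q+Hd\|^2+\frac12\|d\|_H^2\le-\frac{\|q\|^2}{2\smH},
\qquad d=w^t-w^{t-1},\quad q=A^\top(\alpha^t-\alpha).
\]
This is not valid in general. At $q=-Hd$ the left side equals $-\frac12\|q\|_{H^{-1}}^2$, which exceeds the right side if $q$ is an eigenvector of $H$ for an eigenvalue larger than $\smH$. Their theorem on the linearized method is nevertheless true, and it is contained in Theorem~\ref{thm:lin} below.

\section{Main Results}
\label{sec:main}

After fixing notation, we state the bounds for the two methods and give a case of equality. The proofs are in the appendices.

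\subsection{Notations}

For a convex function $f$, write
\[
f^*(\beta)=\sup_u[\beta^\top u-f(u)],\qquad D_f(u,u')=f(u')-f(u)-\nabla f(u)^\top(u'-u),
\]
where $\nabla f(u)$ denotes a subgradient if $f$ is not differentiable. Throughout, $\phi$ is differentiable and $1/\gamma$ smooth, and $g$ is $\lambda$ strongly convex. That is, for all points and subgradients,
\[
0\le D_\phi(u,u')\le\frac1{2\gamma}\|u'-u\|^2,\qquad D_g(u,u')\ge\frac\lambda2\|u'-u\|^2 .
\]
We take $\gamma>0$ and allow $\lambda=0$. The dual objective of \eqref{eq:problem} is $D(\alpha)=-\phi^*(-A^\top\alpha)-g^*(B^\top\alpha)-\alpha^\top c$.

Suppose that $f\ge0$ is differentiable and that $D_f(u,u')\le\frac12\|u'-u\|_M^2$ for all $u,u'$, where $M\succ0$. One gradient step gives
\begin{equation}
0\le f\big(u-M^{-1}\nabla f(u)\big)\le f(u)-\frac12\|\nabla f(u)\|_{M^{-1}}^2 .
\label{eq:descent}
\end{equation}

The symbol $\sigma_{\max}$ denotes the largest singular value, and $\sA$ is the smallest eigenvalue of $(AA^\top)^{1/2}$. As in \cite{TZ}, we suppose that $H=A^\top\tH A$, and we take $\tH$ symmetric positive semi-definite. The last property is automatic in \cite{TZ}: the hypotheses there force $A$ to have full row rank, so that $\tH=(AA^\top)^{-1}AHA^\top(AA^\top)^{-1}$. Put
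\[
h=\sigma_{\max}(\tH),\qquad \tilde\alpha^t=\alpha^t+\tH A(w^t-w^{t-1}).
\]
In the conditions on $\theta$ below, a fraction with zero denominator is read as $+\infty$.

\subsection{Standard ADMM}

The following is Theorem 3.1 of \cite{TZ}, with the endpoint $\theta=0$ included.

\begin{theorem}
\label{thm:admm}
Let $s\in[0,1)$ and
\begin{equation}
0\le\theta\le\min\left(\frac{\gamma\rho\,\sA^2}{\gamma\sMH+1},\ \frac{s\rho}{h},\ \frac{(1-s)\lambda}{(\rho+h)\sB^2+(1-s)\rho\,\sG}\right).
\label{eq:theta}
\end{equation}
Take any $(\alpha,v)$ and any $w$ with $\nabla\phi(w)=-A^\top\alpha$, that is, $w=\nabla\phi^*(-A^\top\alpha)$. For the iterates of the standard method, set
\begin{align*}
r_t&=\phi(w^t)+g(v^t)-\phi(w)-g(v)-(\tilde\alpha^t)^\top(Aw-Bv-c)+\alpha^\top(Aw^t-Bv^t-c),\\
r_t^*&=\phi^*(-A^\top\tilde\alpha^t)+g(v^t)-\phi^*(-A^\top\alpha)-g(v)+(\tilde\alpha^t)^\top(Bv+c)-\alpha^\top(Bv^t+c),\\
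\delta_t&=\frac12\|Aw^t-Bv-c\|_{\rho I+\tH}^2+\frac{\rho(1+\theta)}2\|v^t-v\|_G^2+\frac{1+\theta}{2\rho}\|\alpha^t-\alpha\|^2 .
\end{align*}
Then for every $T\ge1$,
\begin{align}
\sum_{t=1}^T(1+\theta)^{t-T}r_t&\le(1+\theta)^{-T}\delta_0-\delta_T, \label{eq:primal}\\
\sum_{t=1}^T(1+\theta)^{t-T}r_t^*&\le(1+\theta)^{-T}\delta_0-\delta_T. \label{eq:dual}
\end{align}
Inequality \eqref{eq:dual} holds even when no such $w$ exists.
\end{theorem}

Comparing with a solution gives linear convergence of the duality gap. We record a variant of \cite[Corollary 3.2]{TZ} with an explicit constant.

\begin{corollary}
\label{cor:gap}
In the setting of Theorem~\ref{thm:admm}, let $A$ be invertible and $\lambda>0$. Let $(w_*,v_*,\alpha_*)$ satisfy
\begin{equation}
Aw_*-Bv_*=c,\qquad \nabla\phi(w_*)=-A^\top\alpha_*,\qquad B^\top\alpha_*\in\partial g(v_*).
\label{eq:kkt}
\end{equation}
Evaluate $\delta_0$ at $(\alpha,v)=(\alpha_*,v_*)$, and put $K=\sB^2/(\gamma\lambda\,\sA^2)$. Then
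\[
\phi\big(A^{-1}(Bv^T+c)\big)+g(v^T)-D(\tilde\alpha^T)\le(1+K)(1+\theta)^{-T}\delta_0 .
\]
\end{corollary}

For $G=H=0$ and $B\neq0$, the choices $s=0$ and $\rho=\sqrt{\lambda/\gamma}/(\sA\,\sB)$ allow $\theta=K^{-1/2}$. This is the accelerated rate.

\subsection{Linearized ADMM}

The same proof applies to the linearized method after a change of one function.

\begin{theorem}
\label{thm:lin}
Let $A$ be invertible, $H\succeq\gamma^{-1}I$, $s\in[0,1)$, and
\[
0\le\theta\le\min\left(\frac{s\rho}{h},\ \frac{(1-s)\lambda}{(\rho+h)\sB^2+(1-s)\rho\,\sG}\right).
\]
Take $(\alpha,v,w)$, $r_t^*$ and $\delta_t$ as in Theorem~\ref{thm:admm}, and let
\[
r_t=\phi(w^{t-1})+g(v^t)-\phi(w)-g(v)-(\tilde\alpha^t)^\top(Aw-Bv-c)+\alpha^\top(Aw^{t-1}-Bv^t-c).
\]
Then the iterates of the linearized method satisfy \eqref{eq:primal} and \eqref{eq:dual}.
\end{theorem}

This is Theorem 3.2 of \cite{TZ} without its additional hypothesis $\theta\le\rho\,\sA^2/\smH$. Corollary~\ref{cor:gap} holds for the linearized method too, since its proof uses the algorithm only through \eqref{eq:dual}. For example, $A=B=I$, $G=0$, $H=\gamma^{-1}I$, $\rho=\gamma^{-1}$ and $s=1/2$ allow $\theta=\min(1/2,\lambda\gamma/4)$.

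\subsection{A Case of Equality}

The value of $\theta$ in Theorem~\ref{thm:admm} cannot be increased in general. Consider a scalar instance of the quadratic family in \cite[Section 3.4]{TZ}, with $A=B=1$, $c=0$, $G=H=0$, $\phi(u)=u^2/(2\gamma)$ and $g(u)=\lambda u^2/2$, where $\lambda>0$. Let $\rho=\sqrt{\lambda/\gamma}$ and $\theta=\sqrt{\lambda\gamma}$. Starting from $w^0=1$ and $\alpha^0=0$, we find
\[
v^1=\frac1{1+\theta},\qquad w^1=\frac{\theta}{(1+\theta)^2},\qquad \alpha^1=-\frac{\rho}{(1+\theta)^2}.
\]
At the comparison point $\alpha=v=w=0$, this gives
\[
r_1+\delta_1=\frac{\rho}{2(1+\theta)}=\frac{\delta_0}{1+\theta}.
\]
With the iterates fixed, a larger $\theta$ increases $\delta_1$ and decreases $\delta_0/(1+\theta)$, so \eqref{eq:primal} would fail at $T=1$.

\section{Conclusion}
\label{sec:conclusion}

The primal and dual inequalities of \cite{TZ}, for both standard and linearized ADMM, follow from one computation. The computation also explains the first bound on $\theta$ in \eqref{eq:theta}: it is $\rho\,\sA^2$ times the step length $1/(\gamma^{-1}+\sMH)$ of gradient descent on $\phi$ plus the proximal term. For the linearized method the corresponding function is a quadratic with Hessian $H$, and the bound it requires already follows from $\theta h\le s\rho$.

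\appendix

\section{Proof of Theorem~\ref{thm:admm}}
\label{app:admm}

We may assume that $g(v)$ and $\phi^*(-A^\top\alpha)$ are finite, since otherwise there is nothing to prove. Introduce the errors
\[
x_t=Aw^t-Bv-c,\qquad e_t=v^t-v,\qquad a_t=\alpha^t-\alpha .
\]
Fix $t\ge1$, let $r$ be either $r_t$ or $r_t^*$, and put
\[
\tilde a=\tilde\alpha^t-\alpha=a_t+\tH(x_t-x_{t-1}),\qquad V=g(v^t)-g(v)-\alpha^\top Be_t .
\]

\paragraph{Step 1: one formula for both gaps.}
Let $z=w^t$. By \eqref{eq:alpha}, the optimality condition of \eqref{eq:w} reads $\nabla\phi(z)=-A^\top\tilde\alpha^t$. Hence $\phi^*(-A^\top\tilde\alpha^t)=-(\tilde\alpha^t)^\top Az-\phi(z)$. Define
\[
F(u)=\begin{cases}
\phi(u)+\alpha^\top Au+\phi^*(-A^\top\alpha)&\text{if }r=r_t^*,\\[2pt]
\phi(z+w-u)-\phi(z)+(\tilde\alpha^t)^\top A(w-u)&\text{if }r=r_t .
\end{cases}
\]
The first function is nonnegative by the definition of $\phi^*$, and the second because it equals $D_\phi(z,z+w-u)$. Both are $1/\gamma$ smooth. In both cases, substitution gives
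\begin{equation}
\nabla F(z)=-A^\top\tilde a,\qquad r=V-\tilde a^\top(Az-Bv-c)-F(z).
\label{eq:common}
\end{equation}

\paragraph{Step 2: the smooth block.}
The function $\psi(u)=F(u)+\frac12\|u-w^{t-1}\|_H^2$ is nonnegative and $(\gamma^{-1}+\sMH)$ smooth, and $\nabla\psi(w^t)=-A^\top a_t$. So \eqref{eq:descent} and the first bound in \eqref{eq:theta} give
\[
\psi(w^t)\ge\frac{\|A^\top a_t\|^2}{2(\gamma^{-1}+\sMH)}\ge\frac\theta{2\rho}\|a_t\|^2 .
\]
We insert this in \eqref{eq:common} and expand $\tilde a$ and the square:
\begin{align}
r-V&=-\tilde a^\top x_t+\frac12\|x_t-x_{t-1}\|_\tH^2-\psi(w^t)\nonumber\\
&\le-a_t^\top x_t+\frac12\|x_{t-1}\|_\tH^2-\frac12\|x_t\|_\tH^2-\frac\theta{2\rho}\|a_t\|^2 .
\label{eq:wblock}
\end{align}

\paragraph{Step 3: the strongly convex block.}
Let $\kappa=(\rho-\theta h)/(1+\theta)$, which is chosen so that
\begin{equation}
\kappa I+\tH\preceq(1+\theta)^{-1}(\rho I+\tH).
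\label{eq:kappa}
\end{equation}
Since $\theta h\le s\rho$, we have $\kappa>0$ and
$\rho^2/\kappa-\rho=\rho\theta(\rho+h)/(\rho-\theta h)\le\theta(\rho+h)/(1-s)$.
The third bound in \eqref{eq:theta} therefore implies
\begin{equation}
\lambda I\succeq(\rho^2/\kappa-\rho)B^\top B+\rho\theta G .
\label{eq:lambda}
\end{equation}
By \eqref{eq:v}, the vector $B^\top(\alpha^{t-1}+\rho x_{t-1}-\rho Be_t)+\rho G(e_{t-1}-e_t)$ is a subgradient of $g$ at $v^t$. Strong convexity gives
\begin{align}
V&\le(a_{t-1}+\rho x_{t-1}-\rho Be_t)^\top Be_t+\rho(e_{t-1}-e_t)^\top Ge_t-\frac\lambda2\|e_t\|^2\nonumber\\
&\le a_{t-1}^\top Be_t-\frac\rho2\|Be_t\|^2+\frac\kappa2\|x_{t-1}\|^2+\frac\rho2\|e_{t-1}\|_G^2-\frac{\rho(1+\theta)}2\|e_t\|_G^2 .
\label{eq:vblock}
\end{align}
The second line uses \eqref{eq:lambda} and the Young inequalities
\[
\rho\,x_{t-1}^\top Be_t\le\frac\kappa2\|x_{t-1}\|^2+\frac{\rho^2}{2\kappa}\|Be_t\|^2,\qquad
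e_{t-1}^\top Ge_t\le\frac12\|e_{t-1}\|_G^2+\frac12\|e_t\|_G^2 .
\]

\paragraph{Step 4: the multiplier update.}
Equation \eqref{eq:alpha} says that $a_t-\rho x_t=a_{t-1}-\rho Be_t$. Taking squared norms and dividing by $2\rho$, we get
\begin{equation}
-a_t^\top x_t+a_{t-1}^\top Be_t-\frac\rho2\|Be_t\|^2=\frac1{2\rho}\|a_{t-1}\|^2-\frac1{2\rho}\|a_t\|^2-\frac\rho2\|x_t\|^2 .
\label{eq:square}
\end{equation}
Now add \eqref{eq:wblock} and \eqref{eq:vblock}, substitute \eqref{eq:square}, and apply \eqref{eq:kappa}:
\[
r+\delta_t\le\frac12\|x_{t-1}\|_{\kappa I+\tH}^2+\frac\rho2\|e_{t-1}\|_G^2+\frac1{2\rho}\|a_{t-1}\|^2\le\frac{\delta_{t-1}}{1+\theta}.
\]
With weights $(1+\theta)^{t-T}$, these inequalities telescope to \eqref{eq:primal} and \eqref{eq:dual}. \hfill$\square$

\section{Proof of Corollary~\ref{cor:gap}}

Here we use the conjugate correspondence theorem \cite[Theorem 5.26]{Beck}: the conjugate of a convex $1/\gamma$ smooth function is $\gamma$ strongly convex, and the conjugate of a closed proper $\lambda$ strongly convex function is $1/\lambda$ smooth. All Bregman divergences are taken with the subgradients supplied by \eqref{eq:kkt}.

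At $(\alpha,v)=(\alpha_*,v_*)$ we have
\[
r_t^*=D_g(v_*,v^t)+D_{\phi^*}(-A^\top\alpha_*,-A^\top\tilde\alpha^t)
\ge\frac\lambda2\|v^t-v_*\|^2+\frac{\gamma\,\sA^2}2\|\tilde\alpha^t-\alpha_*\|^2 .
\]
In particular every $r_t^*$ is nonnegative, so \eqref{eq:dual} gives $r_T^*\le(1+\theta)^{-T}\delta_0$.

Let $\hat w=A^{-1}(Bv^T+c)$, so that $\hat w-w_*=A^{-1}B(v^T-v_*)$. Expand the four functions in the duality gap about the solution. The constant and linear terms cancel by \eqref{eq:kkt}, which leaves
\begin{align*}
\phi(\hat w)+g(v^T)-D(\tilde\alpha^T)
&=r_T^*+D_\phi(w_*,\hat w)+D_{g^*}(B^\top\alpha_*,B^\top\tilde\alpha^T)\\
&\le r_T^*+\frac{\sB^2}{2\gamma\,\sA^2}\|v^T-v_*\|^2+\frac{\sB^2}{2\lambda}\|\tilde\alpha^T-\alpha_*\|^2\\
&\le(1+K)\,r_T^* .
\end{align*}
The bound on $r_T^*$ finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lin}}

We keep the notation of Appendix~\ref{app:admm}. The linearized update gives $\nabla\phi(w^{t-1})=-A^\top\tilde\alpha^t$, so Step 1 holds with $z=w^{t-1}$. In Step 2, take instead
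\[
\psi(u)=F(z)+\nabla F(z)^\top(u-z)+\frac12\|u-z\|_H^2 .
\]
Since $H\succeq\gamma^{-1}I$, we have $\psi\ge F\ge0$, and again $\nabla\psi(w^t)=-A^\top a_t$. Apply \eqref{eq:descent} with $M=H$. As $AH^{-1}A^\top=\tH^{-1}$ and $\theta h\le\rho$, this gives
\[
\psi(w^t)\ge\frac12\|a_t\|_{\tH^{-1}}^2\ge\frac\theta{2\rho}\|a_t\|^2 .
\]
Moreover,
\[
\psi(w^t)=F(z)-\tilde a^\top(x_t-x_{t-1})+\frac12\|x_t-x_{t-1}\|_\tH^2 ,
\]
while \eqref{eq:common} reads $r-V=-\tilde a^\top x_{t-1}-F(z)$. Thus both lines of \eqref{eq:wblock} hold. Steps 3 and 4 use only \eqref{eq:wblock}, the updates \eqref{eq:v} and \eqref{eq:alpha}, and the two bounds on $\theta$ assumed here, so they apply unchanged. \hfill$\square$

\end{document}
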